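# Memory makes local descent global: Optimality of real-time nonlinear MPC with stored warm starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwenkel, Gharbi, Trimpe and Ebenbauer proposed a real-time model predictive control (MPC) scheme that stores its input sequences and reuses them as warm starts at nearby states. Their convergence proof needs an optimizer that stalls only at global minimizers, which excludes gradient descent on problems with spurious local minima. We remove this assumption for sampled input-affine systems. With a single gradient step per visit, the unchanged scheme learns the global optimum on any explored sublevel set of the value function, up to a relative error of order $\varepsilon=h^2+e^{-\lambda T}$. Here $h$ is the sampling time and $T$ the prediction time. The learned value is exactly optimal outside a set of volume $O(\varepsilon^{1/3})$, and everywhere if the plant is fully actuated. We also give a finite-time bound in which the number of decision variables does not appear.

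## 1 Introduction

Nonlinear MPC repeatedly solves a nonconvex optimal control problem with a local method. Its input can therefore be suboptimal for two reasons: the iteration is stopped early, or it approaches the wrong local minimum. More computation time removes the first error but not the second.

The memory-based controller of [1] was designed against the first error. It stores every computed input sequence and later resumes the optimization from a sequence stored nearby. Its warm starts are shown to become optimal at all recurrent states, provided that the optimizer makes progress at every input sequence that is not *globally* optimal. For gradient descent, this assumes that the second error does not exist.

We show that memory also removes the second error. A single MPC problem may have many poor local minima. However, the rule of [1] forces the learned cost to be continuous in the state, and poor local minima cannot be joined continuously to the trivial solution at the origin.

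**Contributions.** We consider stabilizable input-affine plants with possibly nonconvex state costs, fast sampling and a long horizon. The optimizer only has to make progress at nonstationary points. Theorem 7 shows that the scheme of [1] then reaches the global optimum up to a factor $1+O(h^2+e^{-\lambda T})$, and that it reaches it exactly at most states. For fully actuated plants it does so at all states. There are no restarts, no search in the input space, and no precomputed solutions. Theorem 10 gives a polynomial bound on the number of optimizer steps. Section 5 shows that exploration, fast sampling and input affinity are each needed.

**Related work.** Real-time iteration schemes such as [2], [3] have local convergence guarantees or concern convex problems. Guarantees for retrieval from a solution database [4], [5], [6] assume that the stored instances were solved to global optimality. The memory–computation tradeoffs of [7] are proved for convex problems. The actor-critic method [8] aims at global optimality with a local trajectory optimizer, and proves it for a version with discrete spaces and look-up tables.

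The closest idea is due to Atkeson [9], see also [10]. He proposed to make locally optimized trajectories consistent with their neighbors, and argued that they are then globally optimal up to the resolution of the search. To our knowledge, the results below are the first convergence theorem with error bounds for this principle on a continuous state space.

The mechanism is related to classical sufficiency proofs by fields of extremals [11]. It is also related to graph selectors in symplectic geometry, which yield subsolutions of convex Hamilton–Jacobi equations [12], [13, Appendix E]. These arguments use exact extremals in continuous time. In MPC the Hamiltonian is not conserved, the horizon is truncated, and the stored sequences are only approximately stationary. We handle this with a quantitative comparison principle, using the hyperbolic structure of the regulator problem [14] and a modified Hamiltonian [15].

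**Outline.** Section 2 states the problem. Section 3 proves global optimality and Section 4 the finite-time bound. Section 5 gives examples and Section 6 concludes. The two lemmas are proved in Appendix A.

**Notation.** The Euclidean norm is $|\cdot|$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the data $\Theta,q,r,F,c$ introduced below, and never on the sampling time, the horizon or the optimizer. The same applies to $O(\cdot)$.

## 2 Problem setting: Learning with a local optimizer

### 2.1 Real-time MPC framework

The plant is $\dot x=a(x)+b(x)u$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Its prediction model with sampling time $h$ is
$$f(x,u)=\Theta(x,h,hu),\qquad \Theta_\tau(x,0,0)=a(x),\quad \Theta_\nu(x,0,0)=b(x),$$
for a map $\Theta(x,\tau,\nu)$. Exact zero-order-hold sampling and all consistent explicit Runge–Kutta methods have this form. For $U=(u_0,\dots,u_{N-1})$, $x_0=x$ and $x_{j+1}=f(x_j,u_j)$, let
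$$J(U,x)=\sum_{j=0}^{N-1}l(x_j,u_j)+F(x_N),\qquad l(x,u)=h\,\big(q(x)+r(u)\big).$$
The value function is $V(x)=\min_UJ(U,x)$, and $T=Nh$. As in [1], constraints enter through penalties.

**Assumption 1.** The functions $\Theta,q,r,F$ are $C^\infty$, and there are $C_0,\mu>0$ such that:

1. $|\Theta(x,\tau,\nu)-x|\le C_0(|\tau||x|+|\nu|)$ whenever $|\tau|,|\nu|\le1$.
2. The pair $(A,B)=(Da(0),b(0))$ is stabilizable.
3. $q,r,F$ are nonnegative and vanish at $0$, $q(x)\ge\mu|x|^2$, and $\nabla^2r\succeq2\mu I$.

Item 1 holds for the above discretizations if $|a(x)|\le C|x|$ and $b$ is bounded. Neither $q$ nor $F$ has to be convex. Pendulum swing-up and obstacle avoidance with smooth penalties are thus included.

The scheme of [1, Section 4] keeps a set $\mathcal D(k)$ of triples $(U,x',J(U,x'))$ and defines
$$J^{\mathrm a}_k(x)=\min_{(U,x',J')\in\mathcal D(k)}J'+L(U)\,|x-x'|.$$
The *spatial warm start* $\Psi_{\mathrm{sw}}(x,\mathcal D(k))$ is the input sequence of a minimizing triple. At step $k$, the scheme receives a query state $\bar x_k$ and does the following.

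- It picks $U_k^0$ whose cost at $\bar x_k$ is at most that of the spatial warm start.
- It applies an optimizer $\Psi_{\mathrm o}(\cdot,\bar x_k)$ at least once, which gives $U_k$.
- It adds $(U_k,\bar x_k,J(U_k,\bar x_k))$ to the memory.

In the closed loop $x(k+1)=f(x(k),u(k))+w(k)$, the query is $\bar x_k=f(x(k),u(k))$, and $u(k+1)$ is the first input of $U_k$. The sequence $U_k^0$ is then the cheaper of the spatial warm start and a temporal warm start $\Psi_{\mathrm{tw}}(U_{k-1},x(k))$. Our theorems allow arbitrary queries.

**Assumption 2.** The queries lie in a compact set $\mathbb X\ni0$, and $\mathcal D(0)=\{(0,0,0)\}$. The function $L$ is locally bounded, and $L(U)$ is a Lipschitz constant of $J(U,\cdot)$ on $\mathbb X$. There is a continuous $\gamma\ge0$ with
$$J(\Psi_{\mathrm o}(U,x),x)\le J(U,x)-\gamma(U,x),\qquad \gamma(U,x)=0\ \Rightarrow\ \nabla_UJ(U,x)=0. \tag{1}$$

One gradient step with backtracking satisfies (1). The corresponding requirement in [1] is that $\gamma(U,x)=0$ implies $J(U,x)=V(x)$.

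### 2.2 Problem formulation and main idea

Let $\Omega$ be the set of limit points of $(\bar x_k)$. On $\mathbb X$ we have
$$V(x)\le J(\Psi_{\mathrm{sw}}(x,\mathcal D(k)),x)\le J^{\mathrm a}_k(x). \tag{2}$$
The goal, as in [1], is that the middle term converges to $V(x)$. We fix any $c>0$ and study this on $K=\{x:V(x)\le c\}$.

We measure stationarity by $\operatorname{res}(U,x)=h^{-1/2}|\nabla_UJ(U,x)|$. This is the $L^2$ norm of the gradient when $U$ is viewed as a step function.

**Definition 3.** Let $\eta\ge0$. A Lipschitz function $W:K\to\mathbb R$ with $W(0)=0$ is an *$\eta$-selection* if for every $x\in K$ there is a pair $(U,x')$ with
$$\max\{|x'-x|,\ \operatorname{res}(U,x'),\ |J(U,x')-W(x)|\}\le\eta .$$

A $0$-selection thus picks a critical value of $J(\cdot,x)$ at every state.

**Lemma 4.** *Under Assumptions 1 and 2, $J^{\mathrm a}_k$ decreases uniformly on $\mathbb X$ to a function $W\ge V$. If $K\subset\Omega$, then $W|_K$ is a $0$-selection.*

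The proof is in Appendix A. To see why selections should be optimal, consider the Hamiltonian
$$H(x,p)=\min_u\ q(x)+r(u)+p\cdot(a(x)+b(x)u).$$
In continuous time, $H$ vanishes along every stationary trajectory whose state and costate tend to zero, whether it is optimal or not. A selection of such trajectories satisfies $H(x,\nabla W(x))=0$ almost everywhere. Hence $W$ decreases along *any* trajectory by at most the cost incurred, and $W(0)=0$ gives $W\le V$. The next section proves the sampled, finite-horizon counterpart of this heuristic.

## 3 Global optimality from stored data

From now on Assumption 1 holds, $h\le h_0$ and $T\ge T_0$. The thresholds $h_0,T_0>0$ depend only on $\Theta,q,r,F,c$ and are adjusted finitely many times.

### 3.1 Near-optimal stationary points

The near-optimal stationary points lie in one $n$-dimensional family whose geometry is bounded uniformly in $h$ and $N$. In the next lemma, $y$ labels a member of this family, with initial state $\xi(y)$, initial costate $\pi(y)$ and cost $S(y)$. The map $\xi$ need not be injective.

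**Lemma 5.** *There are constants $\delta\in(0,1]$ and $\rho_1,\lambda>0$, a closed ball $\mathbb B\subset\mathbb R^n$, and a smooth function $H_1$, all independent of $h$ and $N$, with the following property. Put*
$$\varepsilon=h^2+e^{-\lambda T},\qquad \tilde H=H+hH_1 .$$
*Then $\{|x|\le\rho_1\}\subset K$, and there are a smooth map $\zeta=(\xi,\pi):\mathbb B\to\mathbb R^{2n}$, a compact set $Y\subset\mathbb B$ and a function $S:Y\to[0,C]$ such that:*

*(i) $\|\zeta\|_{C^3}\le C$ and $|\zeta(y)-\zeta(y')|\ge\kappa|y-y'|$.*

*(ii) $|H\circ\zeta|\le C(h+\varepsilon)$ on $\mathbb B$, and $|\tilde H\circ\zeta|\le C\varepsilon$ on $Y$. On each fixed bounded set, $\nabla_p^2\tilde H\preceq Ch^2I$.*

*(iii) $|S(y')-S(y)-\pi(y)\cdot(\xi(y')-\xi(y))|\le C|y'-y|^2$ for $y,y'\in Y$.*

*(iv) $V(\xi(y)+d)\le S(y)+\pi(y)\cdot d+C|d|^2$ for $y\in Y$ and $|d|\le\kappa$.*

*(v) If $J(U,x)\le\min\{c+2,V(x)+\delta\}$ and $\eta=\operatorname{res}(U,x)\le\delta$, then some $y\in Y$ satisfies*
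$$|x-\xi(y)|+|J(U,x)-S(y)|\le C\eta .$$
*If in addition $|x|\le2\rho_1$, then $J(U,x)\le V(x)+C\eta$.*

The proof is in Appendix A. Applying (v) to a minimizer shows that each $x$ with $V(x)\le c+2$ has an *optimal label* $y$, meaning $\xi(y)=x$ and $S(y)=V(x)$. Therefore $K$ is uniformly bounded, and by (iv),
$$V(x+d)\le V(x)+C|d|\qquad\text{if }V(x)\le c+2,\ |d|\le\kappa. \tag{3}$$

### 3.2 A comparison principle

**Proposition 6.** *Every $\eta$-selection $W$ with Lipschitz constant $\bar L$ satisfies*
$$W\le(1+C\varepsilon)V+C_{\bar L}\,\eta^{1/(4n)}\quad\text{on }K,$$
*where $C_{\bar L}$ may also depend on $\bar L$. If $\eta=0$ and $\operatorname{rank}b(x)=n$ for all $x$, then $W=V$.*

*Proof.* For the first claim we may assume that $\eta$ is positive and small in terms of $\bar L$. The case $\eta=0$ follows by a limit, and larger $\eta$ are covered by $W(x)\le\bar L|x|$. Put
$$s=\eta^{1/(2n)},\qquad G=\{x\in K:W(x)\le V(x)+\delta/2\}.$$

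*Step 1) Labels for $W$.* Let $x\in G$. By (3), the pair from Definition 3 satisfies the hypotheses of Lemma 5(v). Hence there is $y\in Y$ with
$$|x-\xi(y)|+|W(x)-S(y)|\le C\eta. \tag{4}$$
If also $|x|\le\rho_1$, then $W(x)\le V(x)+C_1\eta$ for a constant $C_1$. On the ball $|x|\le\rho_1$, the continuous function $W-V$ thus vanishes at $0$ and omits the interval $(C_1\eta,\delta/2]$. Consequently $W\le V+C_1\eta$ on the whole ball.

*Step 2) Increments along segments.* Consider a segment $x_0+tv$, $0\le t\le\tau$, with $v\ne0$, whose closed $s$-neighborhood lies in $G$. Suppose that $\pi(y)\cdot v\ge m_0$ for all $y\in Y$ with $\xi(y)$ within distance $C_2s$ of the segment. For a suitable constant $C_2$, we claim that
$$W(x_0+\tau v)-W(x_0)\ge m_0\tau-C(1+\bar L)s. \tag{5}$$

Choose a $\sqrt\eta$-net $\{y_i\}\subset Y$ with at most $C\eta^{-n/2}$ points. By (4) and Lemma 5(i), (iii), every $x\in G$ satisfies, for some $i$,
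$$|x-\xi(y_i)|\le C\sqrt\eta,\qquad |W(x)-S(y_i)-\pi(y_i)\cdot(x-\xi(y_i))|\le C\eta. \tag{6}$$
Translate the segment by a uniformly random vector of length at most $s$ orthogonal to $v$. Each ball in (6) is met with probability at most $C(\sqrt\eta/s)^{n-1}$. Since $s^n=\sqrt\eta$, some translate meets at most $Cs/\eta$ of the balls.

On this translate, let $I_i\subset[0,\tau]$ be the closed set of times at which (6) holds. These finitely many sets cover $[0,\tau]$. Every $t<\tau$ therefore belongs to some $I_i$ with $t'=\max I_i>t$. From $t$ to $t'$, the increment of $W$ is at least $m_0(t'-t)-C\eta$. Repeating this from $t=0$ reaches $\tau$ and uses each index at most once. The total loss is at most $Cs$. Translating back costs at most $2\bar Ls$, which proves (5).

*Step 3) The lowest point of violation.* Let $0<\theta\le\delta/(4c)$ and $C_1\eta<\beta<\delta/4$. Suppose that the compact set
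$$\{x\in K:W(x)-(1+\theta)V(x)\ge\beta\}$$
is nonempty, and let $x^*$ minimize $V$ over it. By Step 1, $|x^*|>\rho_1$. Every $x$ with $V(x)<V(x^*)$ lies in $G$ and satisfies
$$W(x)-W(x^*)<(1+\theta)\big(V(x)-V(x^*)\big). \tag{7}$$

Let $y$ be an optimal label of $x^*$ and $p=\pi(y)$. Take any vector $v$ with
$$|v|\le C,\qquad p\cdot v\le-\kappa_1,\qquad\text{where }\kappa_1=\mu\rho_1^2/2. \tag{8}$$
By Lemma 5(iv), there are constants $C_3,\tau_0>0$ such that $V(x^*+tv+d)<V(x^*)$ for $C_3s\le t\le\tau_0$ and $|d|\le s$.

For $C_3s\le\tau\le\tau_0$, apply (5) to the segment from $x^*+C_3sv$ to $x^*+\tau v$. With the Lipschitz bound on the initial piece, this gives
$$W(x^*+\tau v)-W(x^*)\ge m_0(\tau)\tau-C(1+\bar L)s,$$
where
$$m_0(\tau)=\min\{\pi(y')\cdot v:\ y'\in Y,\ |\xi(y')-x^*|\le C\tau\}.$$
By (7) and Lemma 5(iv), the same difference is at most $(1+\theta)(\tau\,p\cdot v+C\tau^2)$. Hence
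$$\theta\kappa_1\le p\cdot v-m_0(\tau)+C\tau+C(1+\bar L)s/\tau. \tag{9}$$

*Step 4) The general case.* By the definition of $H$ and Lemma 5(ii),
$$p\cdot\nabla_pH(x^*,p)\le H(x^*,p)-q(x^*)\le C(h+\varepsilon)-\mu\rho_1^2. \tag{10}$$
So $v=\nabla_p\tilde H(x^*,p)$ satisfies (8). For every $y'$ in the definition of $m_0(\tau)$, Lemma 5(ii) gives
$$-C(\varepsilon+\tau)\le\tilde H(x^*,\pi(y'))-\tilde H(x^*,p)\le v\cdot(\pi(y')-p)+Ch^2 .$$
Thus $p\cdot v-m_0(\tau)\le C(\varepsilon+\tau)$. With $\tau=\sqrt s$, inequality (9) becomes
$$\theta\le C\big(\varepsilon+(1+\bar L)\sqrt s\big).$$
Choosing $\theta$ twice as large as this bound, which is admissible for small $\varepsilon$ and $\eta$, gives a contradiction for every $\beta$. Therefore $W\le(1+\theta)V+C_1\eta$, which proves the first claim.

*Step 5) The fully actuated case.* Now let $W$ be a $0$-selection. Fix $\theta$ and $\beta$, and suppose again that $x^*$ exists. We correct the direction $v$ so that the error $C\varepsilon$ disappears.

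Let $e=H\circ\zeta$. Interpolation between the $C^0$ and $C^3$ bounds of Lemma 5 gives
$$\|e\|_{C^2(\mathbb B)}\le C\varepsilon_1,\qquad \varepsilon_1=(h+\varepsilon)^{1/3}.$$
By Lemma 5(i), $D\zeta(y)$ has a left inverse of norm at most $C$. Hence there is $\omega=(\omega_x,\omega_p)$ with $|\omega|\le C\varepsilon_1$ and $\omega^\top D\zeta(y)=De(y)$. The function $e-\omega\cdot\zeta$ has zero gradient at $y$, and its Hessian is $O(\varepsilon_1)$ on $\mathbb B$.

Let $y'\in Y$ satisfy $\xi(y')=x^*$, and put $p'=\pi(y')$. Then $|y'-y|\le C|p'-p|$ by Lemma 5(i). The rank condition makes $H$ strongly concave in $p$ on bounded sets. With $v=\nabla_pH(x^*,p)-\omega_p$ we obtain
$$-C\varepsilon_1|p'-p|^2\le H(x^*,p')-H(x^*,p)-\omega_p\cdot(p'-p)\le v\cdot(p'-p)-\kappa|p'-p|^2 .$$
For small $\varepsilon_1$, this gives $p'\cdot v\ge p\cdot v$, and (8) follows from (10). Compactness of $Y$ then yields $m_0(\tau)\to p\cdot v$ as $\tau\to0$.

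Since $W$ is an $\eta$-selection for all $\eta>0$, we can let $s\to0$ in (9), and then $\tau\to0$. This gives $\theta\kappa_1\le0$, a contradiction. Letting $\theta,\beta\to0$ proves $W\le V$. The reverse inequality holds because $W(x)$ is a value of $J(\cdot,x)$. ∎

### 3.3 Convergence of the learning scheme

**Theorem 7.** *Let Assumption 1 hold and let $c>0$. There are $h_0,T_0,\lambda,C>0$, depending only on $\Theta,q,r,F,c$, such that the following holds for $h\le h_0$, $T\ge T_0$ and $\varepsilon=h^2+e^{-\lambda T}$. In every run that satisfies Assumption 2 and $K\subset\Omega$, the functions $J_k^{\mathrm a}$ converge uniformly on $K$ to a function $W$ with:*

*(a) $V\le W\le(1+C\varepsilon)V$ on $K$.*

*(b) $\operatorname{vol}\{x\in K:W(x)\ne V(x)\}\le C\varepsilon^{1/3}$.*

*(c) $W=V$ on $K$ if $\operatorname{rank}b(x)=n$ for all $x$.*

*Wherever $W(x)=V(x)$, the cost of the spatial warm start converges to the global minimum $V(x)$.*

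*Proof.* Parts (a) and (c) follow from Lemma 4 and Proposition 6, and the last statement follows from (2). It remains to prove (b).

Let $Z=\{x\in K:W(x)\ne V(x)\}$ and $\sigma=\varepsilon^{1/3}$. By (a) and Lemma 5(v), every $x\in Z$ has two distinct labels $y,y'\in Y$ with
$$\xi(y)=\xi(y')=x,\qquad S(y)=V(x),\qquad S(y')=W(x)\le V(x)+C\varepsilon .$$

*Step 1) Nearly singular states.* By the area formula, the set
$$Z_1=\xi(\{y\in\mathbb B:|\det D\xi(y)|\le\sigma\})$$
has volume at most $C\sigma$. For $x\in Z\setminus Z_1$, the smallest singular value of $D\xi(y)$ is at least $\kappa\sigma$. Since $0=D\xi(y)(y'-y)+O(|y'-y|^2)$, we get $|y'-y|\ge\kappa\sigma$. Lemma 5(i) then gives $|\pi(y')-\pi(y)|\ge\kappa\sigma$.

*Step 2) States near a kink of $V$.* For $x\in\mathbb R^n$, define
$$\psi(x)=\sup_{y\in Y}\ C_4|x|^2-S(y)-\pi(y)\cdot(x-\xi(y))-C_4|x-\xi(y)|^2 .$$
This is a supremum of affine functions with bounded coefficients, so it is convex. By Lemma 5(iv) and the existence of optimal labels, $\psi=C_4|\cdot|^2-V$ on $K$ if the constant $C_4$ is large enough.

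For $t\le1$, let $\psi_t(x)\ge\psi(x)$ be the mean of $\psi$ over the ball of radius $t$ about $x$. Take a fixed smooth, compactly supported function $\chi\ge\mathbf 1_K$ and define $\chi_t$ in the same way. Then
$$\int_K(\psi_t-\psi)\le\int\chi\,(\psi_t-\psi)=\int(\chi_t-\chi)\,\psi\le Ct^2 .$$
At $x\in Z\setminus Z_1$, the affine functions of the two labels give
$$\psi_t(x)-\psi(x)\ge\kappa\sigma t-C\varepsilon .$$
This is at least $\varepsilon$ when $t$ is a suitable multiple of $\varepsilon/\sigma$. Markov's inequality yields $\operatorname{vol}(Z\setminus Z_1)\le C\varepsilon/\sigma^2=C\varepsilon^{1/3}$. ∎

The learned controller also inherits the usual performance bound of globally solved MPC.

**Corollary 8.** *In the setting of Theorem 7, suppose that the temporal warm start satisfies the decrease condition of [1],*
$$J(\Psi_{\mathrm{tw}}(U,x),f(x,u_0))\le J(U,x)-l(x,u_0).$$
*Then there are numbers $\beta_k\to0$ such that, whenever $x(k+1)\in K$ and $w(k)=\dots=w(k'-1)=0$,*
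$$\sum_{i=k+1}^{k'}l(x(i),u(i))\le(1+C\varepsilon)V(x(k+1))+\beta_k .$$

*Proof.* By the decrease condition and (1), the sum telescopes to at most $J(U_k,\bar x_k)\le J^{\mathrm a}_k(x(k+1))$. Take $\beta_k=\max_K(J_k^{\mathrm a}-W)$. ∎

**Remark 9.** The condition $K\subset\Omega$ can result from resets or disturbances. It can also be enforced without exciting the plant. At each sampling instant, the controller makes one extra query at a fictitious state, taken from a fixed sequence that is dense in a ball containing $K$. This costs one additional memory look-up and one optimizer step.

## 4 Learning in finite time

Global optimality could also be reached by sampling the input space $\mathbb R^{Nm}$ densely. The memory-based scheme only has to cover the state space. Call a block of consecutive queries an *$\eta$-sweep* if every point of $K$ is within distance $\eta$ of one of them.

**Theorem 10.** *Let Assumptions 1 and 2 hold, with $h\le h_0$, $T\ge T_0$ and $K\subset\mathbb X$. Suppose that $L(U)\le\bar L$ for all stored $U$, and that*
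$$\gamma(U_k^0,\bar x_k)\ge\gamma_0\operatorname{res}(U_k^0,\bar x_k)^2$$
*for some $\gamma_0>0$ and all $k$. There is $C'$, depending only on $\Theta,q,r,F,c,\bar L,\gamma_0$, such that for every $\eta\in(0,1]$, after $C'\eta^{-2(n+1)}$ disjoint $\eta$-sweeps,*
$$J(\Psi_{\mathrm{sw}}(x,\mathcal D(k)),x)\le(1+C\varepsilon)V(x)+C'\eta^{1/(4n)}\qquad\text{for all }x\in K .$$

*Proof.* *Step 1) Some sweep changes little.* We may assume $\bar L\ge1$. The functions $J^{\mathrm a}_k$ are $\bar L$-Lipschitz on $\mathbb R^n$, decrease in $k$, and lie between $0$ and $\bar L|x|$.

Suppose that a sweep lowers $J^{\mathrm a}$ by more than $\eta^2$ at a point within distance $1$ of $K$. Then it lowers $J^{\mathrm a}$ by at least $\eta^2/2$ on a ball of radius $\eta^2/(4\bar L)$. The integral of $J^{\mathrm a}$ over the $2$-neighborhood of $K$ therefore drops by a fixed multiple of $\eta^{2(n+1)}$. For large $C'$, one of the first $C'\eta^{-2(n+1)}$ sweeps has no such point.

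*Step 2) That sweep yields a selection.* Let $W$ be the function $J^{\mathrm a}$ at the start of that sweep. By (1), (2) and the definition of the memory,
$$J^{\mathrm a}_{k+1}(\bar x_k)\le J(U_k,\bar x_k)\le J(U_k^0,\bar x_k)-\gamma(U_k^0,\bar x_k)\le J(U_k^0,\bar x_k)\le J^{\mathrm a}_k(\bar x_k). \tag{11}$$
For the queries of the sweep within distance $\eta$ of $K$, all terms lie in $[W(\bar x_k)-\eta^2,W(\bar x_k)]$. Thus $\operatorname{res}(U_k^0,\bar x_k)\le\eta/\sqrt{\gamma_0}$ and $|J(U_k^0,\bar x_k)-W(\bar x_k)|\le\eta^2$. So $W|_K$ is an $\eta'$-selection with $\eta'=(1+\bar L+\gamma_0^{-1/2})\eta$. Proposition 6, monotonicity in $k$, and (2) finish the proof. ∎

With grid sweeps, the additive error falls below $\alpha$ after a number of optimizer steps of order $\alpha^{-4n(3n+2)}$. This exponent is crude, but it depends only on the state dimension. The horizon and the sampling time enter only through $\bar L$ and $\gamma_0$. For unstable plants, these two constants can deteriorate with $T$.

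## 5 Example: A maneuver invisible to the gradient

Let $0<\alpha\le1/2$. Choose a smooth function $\vartheta:\mathbb R\to[\alpha,1]$ that equals $\alpha$ near $0$ and equals $1$ on $[1/2,\infty)$. Consider the Euler model, with $h\le1$, of
$$\dot x_1=-x_1+u,\qquad \dot x_2=-\vartheta(x_1)\,x_2,$$
with $q=|x|^2$, $r=u^2$, $F=0$ and $T\ge1/\alpha$. Assumption 1 holds. We use gradient descent, start from $U=0$, and let the temporal warm start shift the sequence and append zero.

At every state with $x_1=0$, the sequence $U=0$ is a strict local minimizer, because small inputs do not affect $x_2$. At $(0,1)$ it costs
$$h\sum_{j<N}(1-\alpha h)^{2j}\ge\frac1{4\alpha}.$$
Holding $u=1$ for a time of about $2+\log(1/\alpha)$ reduces $x_2$ to $O(\alpha)$. Hence $V(0,1)=O(\log(1/\alpha))$, with an absolute constant. A memoryless controller started at $(0,1)$ is therefore suboptimal by an arbitrarily large factor, however many gradient steps it takes. By Theorem 7, for small $h$ and large $T$, the memory-based controller closes this gap up to a factor $1+C\varepsilon$ by exploring $K$.

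The gap persists if any one of three hypotheses is dropped.

- *Exploration.* If all queries lie on the line $x_1=0$, every stored sequence is zero. Recurrence of the state $(0,1)$ alone is thus insufficient.
- *Fast sampling.* For $h=1$ we have $x_1^+=u$. Then $U=0$ is a strict local minimizer at every state, and only zero is stored, whatever the queries.
- *Input affinity.* For the scalar plant $\dot x=-\vartheta(u)x$, the sequence $U=0$ is a strict local minimizer at every state and for every $h\le1$. The same gap occurs at $x=1$.

## 6 Conclusion and outlook

For input-affine plants with fast sampling and a long horizon, stored warm starts turn a local descent method into a global one on explored sublevel sets of the value function. This follows from a property of the optimal control problem itself: every Lipschitz selection of critical values that vanishes at the origin is nearly optimal.

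We do not know whether the exceptional set in Theorem 7(b) can be nonempty for a fixed underactuated plant and arbitrarily small $\varepsilon$. Hard constraints are not covered, nor are plants without a stabilizable linearization, such as the unicycle in [1]. The best exponent in Theorem 10 is also open.

## A Proofs

### Proof of Lemma 4

The chain (11) uses only Assumption 2. Its right-hand side is at most $L(0)|\bar x_k|$, and $J(U,x)\ge\mu h|U|^2$. Hence the sequences $U_k$ and $U_k^0$ are bounded. The functions $J_k^{\mathrm a}$ are therefore uniformly Lipschitz. They decrease and are bounded below by $V$, so they converge uniformly on $\mathbb X$ to a Lipschitz function $W\ge V$ with $W(0)=0$.

For $x\in\Omega$, take a subsequence along which $\bar x_k\to x$ and $U_k^0\to U$. Both ends of (11) tend to $W(x)$. Thus $J(U,x)=W(x)$ and $\gamma(U,x)=0$, and (1) gives $\nabla_UJ(U,x)=0$. ∎

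### Proof of Lemma 5

For a pair $(U,x)$, define the costates and gradient components by
$$p_N=\nabla F(x_N),\qquad p_j=h\nabla q(x_j)+\Theta_x^\top p_{j+1},\qquad g_j=\nabla r(u_j)+\Theta_\nu^\top p_{j+1}, \tag{12}$$
where the derivatives of $\Theta$ are taken at $(x_j,h,hu_j)$. Then $p_0=\nabla_xJ$, and $\eta=\operatorname{res}(U,x)$ satisfies $\eta^2=\sum_jh|g_j|^2$. Write
$$z_j=(x_j,p_j),\qquad \ell_j=q(x_j)+r(u_j),\qquad E_j=\sum_{i=j}^{N-1}h\ell_i+F(x_N).$$
Fix a matrix $\Gamma$ for which $A+B\Gamma$ is Hurwitz.

*Step 1) A priori bounds.* We show that $J(U,x)\le c+2$ and $\eta\le1$ imply
$$\max_{j\le i\le N}|z_i|\le C(\sqrt{E_j}+\eta)\qquad\text{whenever }(N-j)h\ge1. \tag{13}$$

Since $\ell_i\ge\mu(|x_i|^2+|u_i|^2)$, we have $|hu_i|\le1$ for small $h$. Assumption 1 then gives $\big||x_{i+1}|^2-|x_i|^2\big|\le Ch\ell_i$. Also $\min_{j\le i<N}|x_i|^2\le E_j/\mu$. Together these give $\max_{i\ge j}|x_i|^2\le CE_j$.

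For the costates, choose a Lyapunov norm $|\cdot|_*$ in which $I+h(A+B\Gamma)^\top$ has norm at most $1-2\kappa h$. Let $\sigma_0>0$ be small. If $|x_i|+|u_i|\le\sigma_0$, then (12) gives
$$\Theta_x=I+hA+hO(\sigma_0+h),\qquad B^\top p_{i+1}=g_i-\nabla r(u_i)+O(\sigma_0+h)\,p_{i+1}.$$
Adding and subtracting $h\Gamma^\top B^\top p_{i+1}$ in the costate recursion yields
$$|p_i|_*\le(1-\kappa h)|p_{i+1}|_*+Ch(\sqrt{\ell_i}+|g_i|).$$
At all other indices, $1+|u_i|\le C\ell_i$, and $\Theta_x=I+O(h(1+|u_i|))$. In both cases, therefore,
$$|p_i|_*\le e^{-\kappa h+Ch\ell_i}|p_{i+1}|_*+Ch(\sqrt{\ell_i}+|g_i|).$$
Iterate this, using $\sum h\ell_i\le c+2$, $|p_N|\le C|x_N|$ and the Cauchy–Schwarz inequality. This proves (13). In particular, $|z_j|\le R$ for all $j$ and a constant $R$.

The feedback $u=\Gamma x$ contracts a Lyapunov norm by a factor $1-\kappa h$ near the origin. So the value function $V_M$ of any horizon $M$ satisfies
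$$V_M(x)\le C|x|^2\qquad\text{for }|x|\le\kappa. \tag{14}$$

*Step 2) The optimality system as a recursion.* The function $\varphi(x,u,h)=(\Theta(x,h,hu)-x)/h$ extends smoothly to $h=0$, where it equals $a+bu$. We have $\varphi_u=\Theta_\nu$ and $\varphi_{uu}=h\Theta_{\nu\nu}$. For bounded $(x,p)$ and small $h$, the function $q+r+p\cdot\varphi$ is therefore $\mu$-strongly convex in $u$ on $\{|hu|\le1\}$.

By the implicit function theorem, it has a critical point $\hat u_h(x,p)$ that is smooth in $(x,p,h)$. Call the critical value $H_h(x,p)$, so that $H_0=H$. Strong convexity gives
$$|u_j-\hat u_h(x_j,p_{j+1})|\le|g_j|/\mu. \tag{15}$$
Since $\varphi_u$ and $\varphi_{xu}$ are bounded,
$$\begin{aligned}x_{j+1}&=x_j+h\nabla_pH_h(x_j,p_{j+1})+O(h|g_j|),\\ p_j&=p_{j+1}+h\nabla_xH_h(x_j,p_{j+1})+O(h|g_j|).\end{aligned} \tag{16}$$
Solving the first equation for $x_j$ gives
$$z_j=z_{j+1}-hX_h(z_{j+1})+O(h|g_j|). \tag{17}$$
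Here $X_h(z)$ is smooth in $(z,h)$, $X_h(0)=0$, and $X_0=(\nabla_pH,-\nabla_xH)$.

We multiply $X_h$ by a fixed smooth, compactly supported cutoff that equals $1$ on $\{|z|\le R+2\}$. By the *exact recursion* we mean (17) without the error term. A solution of it that stays in this ball and has $p_N=\nabla F(x_N)$ belongs to a stationary pair, with inputs $u_j=\hat u_h(x_j,p_{j+1})$.

*Step 3) Solutions near the origin.* Let $Q_0,R_0\succ0$ and $P_0\succeq0$ be the Hessians of $q,r,F$ at $0$. Then
$$\mathcal A=DX_0(0)=\begin{pmatrix}A&-BR_0^{-1}B^\top\\-Q_0&-A^\top\end{pmatrix}.$$
Since $(A,B)$ is stabilizable and $Q_0\succ0$, this matrix has no imaginary eigenvalues, and its stable subspace is a graph over the $x$-space [16].

Its unstable subspace meets $\{p=P_0x\}$ only at $0$. Indeed, $\frac{d}{dt}(x\cdot p)\le-x^\top Q_0x$ along $\dot z=\mathcal Az$. A solution through a point of the intersection thus satisfies
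$$0\le x(0)\cdot p(0)\le-\int_{-\infty}^0x^\top Q_0x\,dt,$$
which forces $z(0)=0$.

For sequences $z=(z_0,\dots,z_M)$, put $\|z\|=\max_j|z_j|+(\sum_jh|z_j|^2)^{1/2}$ and
$$\mathcal Lz=\big(d,\ x_0,\ p_M-P_0x_M\big),\qquad d_j=\frac{z_{j+1}-z_j}{h}-\mathcal Az_{j+1}.$$
We measure $d$ by $\|d\|_2=(\sum_j h|d_j|^2)^{1/2}$ and add the norms of the two boundary terms. We claim that
$$\|z\|\le C\|\mathcal Lz\| \tag{18}$$
for small $h$ and large $Mh$.

Split $z=z^{\mathrm s}+z^{\mathrm u}$ into stable and unstable parts. In suitable norms, the first contracts forward and the second backward, by a factor $1-\kappa h$ per step. Variation of constants gives
$$\|z^{\mathrm s}\|\le C(|z_0^{\mathrm s}|+\|d\|_2),\qquad |z_M^{\mathrm s}|\le C(e^{-\kappa Mh}|z_0^{\mathrm s}|+\|d\|_2),$$
and the same bounds for $z^{\mathrm u}$ with the endpoints exchanged. The two transversality properties give
$$|z_0^{\mathrm s}|\le C(|x_0|+|z_0^{\mathrm u}|),\qquad |z_M^{\mathrm u}|\le C(|p_M-P_0x_M|+|z_M^{\mathrm s}|).$$
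Absorbing the exponentially small terms proves (18). By a dimension count, $\mathcal L$ is invertible.

The exact recursion with $x_0=y$ and $p_M=\nabla F(x_M)$ reads $\mathcal Lz=(0,y,0)+\mathcal N(z)$, where
$$\mathcal N(z)=\big((X_h(z_{j+1})-\mathcal Az_{j+1})_j,\ 0,\ \nabla F(x_M)-P_0x_M\big).$$
We have $\mathcal N(0)=0$. On $\{\max_j|z_j|\le\rho\}$, the map $\mathcal N$ has Lipschitz constant $C(\rho+h)$, and its second and third derivatives are bounded uniformly in $M$ and $h$.

Fix a small $\rho$. The contraction principle gives a constant $\rho_2\in(0,\rho]$ and a solution $z^M(y)$ for each $y\in\mathbb B=\{|y|\le2\rho_2\}$. It satisfies $\|z^M(y)\|\le\rho/2$ and has uniformly bounded derivatives in $y$ up to order three. By (18), every solution of (17) with the same boundary conditions and $\max_j|z_j|\le\rho$ satisfies
$$\|z-z^M(y)\|\le C\eta. \tag{19}$$

The weighted sequence $\tilde z_j=e^{\lambda jh}z_j^M(y)$ obeys $\|\mathcal L\tilde z\|\le|y|+C(\lambda+\rho+h)\|\tilde z\|$. For small $\lambda$ and $\rho$, inequality (18) thus gives
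$$|z_j^M(y)|\le Ce^{-\lambda jh}. \tag{20}$$

*Step 4) Construction of $\zeta$, and parts (i), (iii), (iv).* Let $N_1=\lceil T_1/h\rceil$, and consider a pair as in (v). Some $j<N_1$ has $|x_j|^2\le(c+2)/(\mu T_1)$. Moreover $E_j\le V_{N-j}(x_j)+\delta$, since otherwise replacing the tail would lower the cost by more than $\delta$. For large $T_1$, (14) gives $E_{N_1}\le C/T_1+\delta$. By (13), we can fix a large constant $T_1$ such that, for all small $\delta$,
$$\max_{i\ge N_1}|z_i|\le\rho_2. \tag{21}$$

Put $M=N-N_1$. For $y\in\mathbb B$, set $z_{N_1+j}(y)=z_j^M(y)$ and continue backward to index $0$ by the exact recursion. Define
$$\zeta(y)=z_0(y),\qquad Y=\{y:\ |y|\le\rho_2,\ \max_j|z_j(y)|\le R+1\}.$$
Let $S(y)$ be the cost of the corresponding stationary pair. It is bounded by (20).

Each backward step differs from the identity by $O(h)$ in $C^3$, and $N_1h\le T_1+1$. By Gronwall's inequality, the composition is uniformly bi-Lipschitz and has uniformly bounded derivatives up to order three. The first component of $z_{N_1}(y)$ is $y$, so (i) follows.

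If $y,y'\in Y$ and $|y-y'|\le\kappa$, all sequences along the segment between them stay in $\{|z|\le R+2\}$. They are stationary, so $dS=\pi\cdot d\xi$ on the segment. Integration gives (iii). For more distant labels, (iii) follows from boundedness.

For (iv), apply the first $N_1$ inputs of label $y$ from the state $\xi(y)+d$. For $|d|\le\kappa$ this leads to a point $y(d)\in\mathbb B$. Continue with the inputs of $z^M(y(d))$. By stationarity, the gradient of this tail cost with respect to $y(d)$ is the initial costate of $z^M(y(d))$. The total cost therefore has value $S(y)$ and gradient $\pi(y)$ at $d=0$. Its Hessian in $d$ is uniformly bounded, by Step 3 and Gronwall's inequality. This proves (iv).

*Step 5) Part (v).* Set $y=x_{N_1}$. By (21), (19) and Gronwall's inequality on the first $N_1$ steps, $\|z-z(y)\|\le C\eta$ over the whole horizon. For small $\delta$, this implies $y\in Y$.

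By (15), the two input sequences differ by at most $C\eta$ in $\|\cdot\|_2$. Both state-costate sequences have norm at most $C$. Along both, $|\nabla r(u_j)|\le C|p_{j+1}|+|g_j|$. On the relevant sets we also have
$$|q(x)-q(x')|\le C(|x|+|x'|)|x-x'|,\qquad |r(u)-r(u')|\le(|\nabla r(u)|+|\nabla r(u')|)|u-u'|,$$
and $F$ is Lipschitz. The Cauchy–Schwarz inequality now gives $|J(U,x)-S(y)|\le C\eta$.

If $|x|\le2\rho_1$, then $E_0\le C\rho_1^2+\delta$ by (14). For small $\rho_1$ and $\delta$, inequality (13) bounds the whole sequence by $\rho_2$. Thus (19) applies with $M=N$ and $y=x$. It also applies, with $\eta=0$, to a minimizer at $x$, whose sequence is therefore $z^N(x)$. The same cost comparison gives $J(U,x)\le V(x)+C\eta$. For small $\rho_1$, (14) also gives $\{|x|\le\rho_1\}\subset K$.

*Step 6) Part (ii).* Let $\Lambda=\nabla_xH\cdot\nabla_pH$ and
$$H_1=\partial_hH_h|_{h=0}-\tfrac12\Lambda=p\cdot\varphi_h(x,\hat u_0,0)-\tfrac12\Lambda .$$
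Consider an exact step of (16), and expand about $(x_j,p_{j+1})$. With
$$\Delta=H_{xx}[H_p,H_p]-H_{pp}[H_x,H_x],$$
we find
$$H_h(z_{j+1})-H_h(z_j)=\tfrac12h^2\Delta+O(h^3),\qquad \Lambda(z_{j+1})-\Lambda(z_j)=h\Delta+O(h^2).$$
The function $\tilde H$ differs from $H_h-\frac h2\Lambda$ by $h^2$ times a smooth function. Hence it changes by $O(h^3)$ per step. This change is smooth in $(z_{j+1},h)$ and vanishes at $z_{j+1}=0$, so it is in fact $O(h^3|z_{j+1}|)$.

Similarly, $H$ changes by $O(h^2|z_{j+1}|)$ per step. This holds even where the cutoff is active, because $\nabla H\cdot X_0=0$ everywhere. By (20), $\sum_jh|z_j(y)|\le C$ and $|z_N(y)|\le Ce^{-\lambda T}$. Since $H(0)=\tilde H(0)=0$, summation gives the first two bounds in (ii).

Finally, $\hat u_0$ depends on $p$ only through $b(x)^\top p$. Therefore $H_1$ has the form
$$H_1(x,p)=\phi_1(x,b^\top p)+\phi_2(x,b^\top p)\cdot p$$
with smooth $\phi_1,\phi_2$. Also $\nabla_p^2H=-b\,(\nabla^2r(\hat u_0))^{-1}b^\top$. On a bounded set, it follows that
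$$d^\top\nabla_p^2\tilde H\,d\le-\kappa|b^\top d|^2+Ch\,|b^\top d|\,|d|\le Ch^2|d|^2 .$$
This completes the proof. ∎
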